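\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\G}{\mathbb G}
\newcommand{\M}{\mathcal M}
\newcommand{\Z}{\mathcal Z}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{\bf Existence, Number and Limit Law of the Solutions of the Pseudo $\beta$-Likelihood and $k$-Means Clustering Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The pseudo $\beta$-likelihood algorithm for normal mixtures, the classification EM algorithm and Lloyd's $k$-means algorithm all search for a partition that reproduces itself. We give a large-sample theory of these solutions for fixed dimension and number of clusters, light-tailed densities and regular cluster boundaries. Let $A$ be the Jacobian of the population algorithm at a fixed point. If $I-A$ is invertible, the number of sample solutions nearby converges in law, and its mean tends to $1/|\det(I-A)|$. The solutions differ in $O_P(1)$ labels and share a root-$n$ normal limit. Along a nondegenerate $m$-dimensional manifold of fixed points the mean grows like $n^{m/2}$. For every $\beta>0$ and every dimension, there are correctly specified three-component normal mixtures for which, with positive limiting probability, there is no solution near the attracting population fixed point, and the algorithm started there never stops.
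\end{abstract}

\section{Introduction}

Model-based clustering describes a heterogeneous population in $\R^p$ by a density of the form
\[
\sum_{j=1}^k\pi_j\,\phi_p(x,\mu_j,\Sigma_j),
\]
where $\phi_p$ is the multivariate normal density. A common way to fit it is to assign each observation to its most plausible component, refit each component to its own observations, and repeat. The $k$-means algorithm of Lloyd (1982) \cite{lloyd} and the classification EM algorithm of Celeux and Govaert (1992) \cite{cem} are of this type. Chakraborty, Basu and Ghosh (2022) \cite{cbg1} made the scheme robust by refitting with the density power divergence of Basu et al.~(1998) \cite{basu}. Their algorithm is designed for a criterion called the pseudo $\beta$-likelihood. In \cite{cbg2} they study the existence and consistency of its exact maximizer, and leave the rate and the asymptotic distribution open.

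The estimate obtained in practice is a point at which the iteration stops, and this is the object of the present article. For $\beta>0$ the assignment step need not increase the criterion, so it is not clear that such a point exists. Even for $k$-means, where one exists, there are usually several. We determine how many there are, how they are distributed, and when there are none.

Limit laws for exact optimizers of clustering criteria are due to Hartigan (1978) \cite{hartigan}, Pollard (1982) \cite{pollard} and Bryant (1991) \cite{bryant}. The boundary integral $A$ used below already occurs in Pollard's Hessian. Bharath et al.~(2013) \cite{bharath} treat an approximate zero of a univariate two-cluster criterion. Balakrishnan et al.~(2017) \cite{bwy} transfer contraction of the population EM map to the sample. These results work at the scale $n^{-1/2}$, whereas neighbouring solutions turn out to be only $n^{-1}$ apart. Lederman et al.~(2026) \cite{lederman} show that, under high noise and high dimension, all roughly balanced partitions are fixed points of Lloyd's algorithm. For smooth likelihoods, Reeds (1985) \cite{reeds} found a Poisson limit for the number of false maxima in the Cauchy location model. Those maxima come from extreme observations, and the consistent root is unique.

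Under the regularity assumptions of Section \ref{sec:theory}, we prove the following.
\begin{itemize}
\item A nondegenerate population fixed point, stable or not, carries $1/|\det(I-A)|$ sample solutions on average in the limit. At a degenerate one the average diverges (Theorem \ref{thm:count}). For $k$-means on a compact convex support, with all fixed points nondegenerate, this counts every stable partition (Corollary \ref{cor:kmeans}).
\item Near a nondegenerate fixed point, the solution set magnified by $n$ has a limit described by a Poisson process of hyperplanes. Its position is asymptotically normal and independent of its shape (Theorem \ref{thm:law}). If the fixed point is attracting, iterates started nearby have the same normal limit after $O(\log n)$ steps (Theorem \ref{thm:iter}).
\item At an attracting fixed point, a solution exists with probability tending to one when $\beta=0$. For $\beta>0$ and well-separated normal components in general position, this remains true for two components but can fail for three (Theorem \ref{thm:exist}).
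\end{itemize}
The count follows the idea of the Kac--Rice formula \cite{aw}, applied to a discontinuous random field, together with the Fourier method for local limit theorems \cite{stone}. Compound Poisson limits at scale $n^{-1}$ are familiar from threshold models \cite{chan}. The contrast between two and three clusters has an analogue in group formation games \cite{klw}.

Section \ref{sec:alg} describes the algorithms and the limiting objects. Section \ref{sec:theory} contains the theorems and their proofs, Section \ref{sec:ex} gives examples, and Section \ref{sec:con} concludes. The supporting lemmas are proved in the Appendix.

\section{The Pseudo $\beta$-Likelihood Algorithm}\label{sec:alg}

Let $X,X_1,\dots,X_n$ be independent with density $f$ on $\R^p$, and fix $k\ge2$ and $\beta\ge0$. The parameter $\theta\in\R^d$ lists $\pi_1,\dots,\pi_{k-1}$ and the pairs $(\mu_j,\Sigma_j)$. It ranges over the open set $\Theta$ on which all $k$ weights are positive, the matrices are positive definite and the pairs are distinct. Put
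\[
q_j(x,\theta)=\log\{\pi_j\phi_p(x,\mu_j,\Sigma_j)\},\qquad q_{jl}=q_j-q_l .
\]
The label $z(x,\theta)$ is the smallest $j$ maximizing $q_j(x,\theta)$. The $\beta$-likelihood of an observation is
\[
\ell_\beta(x,\mu,\Sigma)=\frac1\beta\phi_p^\beta(x,\mu,\Sigma)-\frac1{1+\beta}\int\phi_p^{1+\beta}(y,\mu,\Sigma)\,dy,\qquad \ell_0=\log\phi_p .
\]
One step of the algorithm of \cite{cbg1} computes the labels, sets the weights equal to the cluster proportions, and maximizes the $\beta$-likelihood within each cluster. The case $\beta=0$ is classification EM. In \cite{cbg1} the eigenvalues of the $\Sigma_j$ are also constrained; we work at parameters where these constraints are slack.

Let $\psi_j(x,\theta)\in\R^d$ have weight coordinates $\one\{j=l\}-\pi_l$ for $l<k$, the gradient of $\ell_\beta(x,\mu_j,\Sigma_j)$ in block $j$, and zeros elsewhere. The $k$-means algorithm fits the same notation, with $\theta=(\mu_1,\dots,\mu_k)$, distinct centres, $q_j=-|x-\mu_j|^2/2$, and $x-\mu_j$ in block $j$ of $\psi_j$. Unless stated otherwise, results cover all these algorithms. Write
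\[
S_n(\theta,\theta')=\sum_{i=1}^n\psi_{z(X_i,\theta)}(X_i,\theta'),\qquad S_n(\theta)=S_n(\theta,\theta),\qquad \Psi(\theta)=ES_1(\theta).
\]
The update $\theta'$ of $\theta$ satisfies $S_n(\theta,\theta')=0$. We call a zero of $S_n(\theta)$ a \emph{solution}. If the algorithm stops with slack constraints, it stops at a solution. The converse is clear for $\beta=0$ and for $k$-means; for $\beta>0$ see Theorem \ref{thm:iter}. Given a compact $U\subset\Theta$, let $\mathcal R_n$ be the set of solutions in $U$, and let $N_n$ be the number of different label vectors that they induce on the sample.

The following objects depend on $\theta$. Let
\[
J=-E\,\partial_{\theta'}S_1(\theta,\theta')\big|_{\theta'=\theta},\qquad V=\operatorname{Cov}S_1(\theta),\qquad W=J^{-1}VJ^{-\top}.
\]
The matrix $J$ is block diagonal and is the identity on the weights. For $j<l$, let $\Gamma_{jl}$ be the set of $x$ at which $q_j=q_l$ exceeds all other $q_i$, and let $\Gamma$ be the union of these sets. With $\mathcal H^{m}$ denoting Hausdorff measure, define on $\Gamma_{jl}$
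\[
\Lambda(dx)=\frac{f(x)}{|\nabla_xq_{jl}|}\,\mathcal H^{p-1}(dx),\qquad a(x)=\nabla_\theta q_{jl},\qquad v(x)=J^{-1}(\psi_j-\psi_l),
\]
and put
\[
A=\int_\Gamma v(x)a(x)^\top\Lambda(dx).
\]
At a zero of $\Psi$, Lemma \ref{lem:layer} shows that $\Psi$ has derivative $-J(I-A)$. Thus $A$ is the Jacobian of the population update.

Finally, let $\Pi$ be a Poisson process on $\R\times\Gamma$ with intensity $dt\,\Lambda(dx)$, and set
\[
Y(u)=\sum_{(t,x)\in\Pi}v(x)\big[\one\{a(x)\cdot u>t\}-\one\{0>t\}\big],\qquad \Z_c=\{u:u=c+Y(u)\}.
\]
A point of $\Pi$ represents an observation close to a cluster boundary. Its label changes when the rescaled parameter $u$ crosses a hyperplane, and the update then moves by $v(x)/n$.

Cluster sizes are integers, so the natural state space is $\G=\mathbb Z^{k-1}\times\R^{d-k+1}$, or $\G=\R^d$ for $k$-means. It carries the product of counting and Lebesgue measure. We have $J\G=\G$ and $v(x)\in\G$. Some continuous coordinate of $a(x)$ is nonzero, so each of the hyperplanes is null in $\G$.

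\section{Theoretical Results}\label{sec:theory}

Throughout, $C$ and $c_0$ are positive constants that may change from line to line, and $\varphi_W$ is the $N(0,W)$ density.

\begin{assumption}\label{as:reg}
The density satisfies $f(x)\le Ce^{-c_0|x|}$. The set $\M\subset\Theta$ is a nonempty compact set of zeros of $\Psi$, and at each $\theta\in\M$:
\begin{enumerate}
\item[(i)] every label has positive probability and $J$ is invertible;
\item[(ii)] the set where three of the $q_j$ tie for the maximum is $\mathcal H^{p-1}$-null, and $f$ is continuous at $\mathcal H^{p-1}$-almost every point of $\Gamma$;
\item[(iii)] $|q_{jl}|+|\nabla_xq_{jl}|\ge c_0$ for all $x$ and $j\ne l$, with $c_0$ independent of $\theta$.
\end{enumerate}
\end{assumption}

\begin{assumption}\label{as:nondeg}
The set $U$ is a compact neighbourhood of $\M$ containing no other zero of $\Psi$. The set $\M$ is a smooth $m$-dimensional manifold without boundary (a finite set if $m=0$), on which $I-A$ has rank $d-m$. Distinct points of $\M$ label $X$ differently with positive probability.
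\end{assumption}

The density need not belong to the model. For a single point $\M=\{\theta_*\}$ and small $U$, Assumption \ref{as:nondeg} says only that $I-A$ is invertible. As usual with hard assignment, $\theta_*$ need not equal the true mixture parameter \cite{bw}.

We fix some notation for the proofs. Choose $L_0$ so that $|\nabla_\theta q_{jl}|\le L_0(1+|x|^2)$ near $\M$. Let $B(\theta,r)$ be the set of $x$ at which the two largest $q_j(x,\theta)$ differ by at most $L_0r(1+|x|^2)$. Only points of $B(\theta,r)$ can change label when $\theta$ moves by at most $r$. Let $\mathcal G_n$ be the set of points of $n^{-1}\mathbb Z^d$ within $n^{-1/3}$ of $\M$; at such points $S_n(\theta)\in\G$. Put
\[
K(\theta)=1+\sum_{i=1}^n(1+|X_i|^2)\one\{X_i\in B(\theta,\sqrt d/n)\},
\]
and call $\theta\in\mathcal G_n$ \emph{active} if $|S_n(\theta)|\le C_0K(\theta)$, where $C_0$ is a large fixed constant. Events are \emph{negligible} if their probabilities are $O(n^{-r})$ for every $r$. The events $E_n$ of Lemma \ref{lem:good} have negligible complements.

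Labels are determined by the signs of linear forms in the coefficients of the polynomials $q_j$. Hence any $s$ observations receive at most $C(1+s)^C$ label vectors as $\theta$ varies. In particular $N_n\le Cn^C$, so negligible events do not affect the limits of its moments.

\begin{theorem}[Number of solutions]\label{thm:count}
\begin{enumerate}
\item[(a)] Under Assumptions \ref{as:reg} and \ref{as:nondeg}, with $\mathcal N_\theta$ the normal space of $\M$ at $\theta$,
\[
n^{-m/2}EN_n\longrightarrow\int_{\M}\int_{\mathcal N_\theta}\varphi_W\big((I-A)s\big)\,ds\,\mathcal H^m(d\theta).
\]
For $m=0$ this reads $EN_n\to\sum_{\theta\in\M}|\det(I-A(\theta))|^{-1}$.
\item[(b)] If Assumption \ref{as:reg} holds for $\M=\{\theta_*\}$ and $I-A$ is singular, then $EN_n\to\infty$ for every compact neighbourhood $U$ of $\theta_*$.
\end{enumerate}
\end{theorem}

\begin{proof}
The map $u\mapsto u-Y(u)$ acts as a translation of $\G$ on each of countably many Borel pieces. Therefore, for measurable $g\ge0$,
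\begin{equation}\label{eq:area}
\int_\G\sum_{u\in\Z_c}g(u)\,dc=\int_\G g(u)\,du .
\end{equation}

By Lemma \ref{lem:layer}(c) and Assumption \ref{as:nondeg}, the kernel of $I-A$ is the tangent space of $\M$, and
\begin{equation}\label{eq:growth}
|\Psi(\theta)|\ge c_0\dist(\theta,\M)\qquad(\theta\in U).
\end{equation}
On $E_n$, all solutions in $U$ are therefore within $Cn^{-2/5}$ of $\M$. Two of them with the same labels are at distance $o(1)$, by Lemma \ref{lem:good} and the last part of Assumption \ref{as:nondeg}. They then coincide, because \eqref{eq:deriv} makes $S_n(\theta,\cdot)$ locally injective. Let $\nu_n(\theta)$ be the number of solutions in $\theta+n^{-1}[0,1)^d$. We obtain
\begin{equation}\label{eq:sum}
EN_n=\sum_{\theta\in\mathcal G_n}E[\nu_n(\theta);E_n]+o(1).
\end{equation}

On $E_n$, the function $S_n$ varies by at most $CK(\theta)$ over this cube. Hence
\[
\nu_n(\theta)\le CK(\theta)^C\one\{\theta\text{ active}\}.
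\]
All moments of $K(\theta)$ are bounded, so Lemma \ref{lem:dom} gives
\begin{equation}\label{eq:bound}
n^{d/2}E[\nu_n(\theta);E_n]\le C(1+\sqrt n|\Psi(\theta)|)^{-d-1}.
\end{equation}
The same lemma shows that the part of the left side coming from $K(\theta)>K_1$ tends to zero uniformly as $K_1\to\infty$. We may thus truncate both $\nu_n$ and $|S_n(\theta)|$ and apply Lemma \ref{lem:local}.

Let $\theta_n$ be the corner of the cube containing $\theta_*+s/\sqrt n$, where $\theta_*\in\M$. Then $\sqrt nJ^{-1}\Psi(\theta_n)\to-(I-A)s$, and
\begin{equation}\label{eq:cube}
n^{d/2}E[\nu_n(\theta_n);E_n]\to\varphi_W((I-A)s)\int_\G E\big|\Z_c\cap[0,1)^d\big|\,dc=\varphi_W((I-A)s).
\end{equation}
The equality is \eqref{eq:area}, since $[0,1)^d\cap\G$ has measure one. Equation \eqref{eq:area} also shows that $\Z_c$ avoids the boundary of this set in $\G$ for almost every $c$.

Write the sum \eqref{eq:sum} as $n^d$ times an integral, and use the coordinates $\theta_*+s/\sqrt n$ with $s\in\mathcal N_{\theta_*}$. The volume element is $(1+o(1))n^{-(d-m)/2}ds\,d\mathcal H^m$. Dominated convergence, using \eqref{eq:growth}, \eqref{eq:bound} and \eqref{eq:cube}, proves (a).

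The limit \eqref{eq:cube} and the local injectivity use only Assumption \ref{as:reg}. In case (b), Fatou's lemma therefore gives $\liminf EN_n\ge\int_{\R^d}\varphi_W((I-A)s)\,ds=\infty$.
\end{proof}

Call a partition of the sample into $k$ nonempty groups \emph{stable} if no observation is closer to the mean of another group than to the mean of its own.

\begin{corollary}[All stable partitions for $k$-means]\label{cor:kmeans}
Let $f$ be bounded, have compact convex support, and be continuous in the interior of the support. Suppose that $I-A$ is invertible at every population $k$-means fixed point with $k$ cells of positive probability. Then there are finitely many such points, and the expected number of stable partitions tends to $\sum|\det(I-A)|^{-1}$, the sum being over these points up to relabelling.
\end{corollary}

\begin{proof}
There is $\delta>0$ with the following property. If a law on the support is within $\delta$ of the law of $X$ on all polyhedra with at most $k$ facets, then each of its fixed points with nonempty cells has centres more than $2\delta$ apart. Otherwise, along a sequence, two or more centres would merge at a point of the support. Their cells cover a fixed ball about that point, so one of these cells has mass bounded below. This cell lies on one side of a bisector whose distance from the cell's mean tends to zero. That is impossible, because thin slabs have uniformly small mass.

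Let $U$ consist of the configurations in the support with centres at least $\delta$ apart. On $U$ all cell probabilities are bounded below. By the Vapnik--Chervonenkis inequality, outside a negligible event the solutions in $U$ are exactly the labelled stable partitions. Almost surely there are no ties, so each partition is counted $k!$ times.

The population fixed points form a compact subset of the interior of $U$. Their bisectors pass through the interior of the support, and triple ties have codimension two, so Assumption \ref{as:reg} holds. By Lemma \ref{lem:layer}(c) these points are isolated, hence finite in number. Now apply Theorem \ref{thm:count}(a).
\end{proof}

In the next theorem, finite sets converge when their counting measures converge weakly.

\begin{theorem}[Limit law]\label{thm:law}
Let Assumptions \ref{as:reg} and \ref{as:nondeg} hold with $\M=\{\theta_*\}$. Put $D=|\det(I-A)|$ and $\Omega=(I-A)^{-1}W(I-A)^{-\top}$.
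\begin{enumerate}
\item[(a)] Every moment of each of the following is bounded in $n$: the count $N_n$, the quantity $n\operatorname{diam}\mathcal R_n$, and the number of observations on whose label two solutions disagree.
\item[(b)] The set $\Z_0$ contains $0$ and is almost surely finite. Let $\hat\theta_n$ be any measurable choice from $\mathcal R_n$, and let $\xi\sim N(0,\Omega)$. For bounded continuous $g$, and bounded continuous translation invariant $F$,
\[
E\big[g(\sqrt n(\hat\theta_n-\theta_*))F(n\mathcal R_n);\ 0<|\mathcal R_n|<\infty\big]\longrightarrow Eg(\xi)\cdot\frac1D\,E\frac{F(\Z_0)}{|\Z_0|}.
\]
In particular, $N_n$ converges in law, with all moments, to a variable $N$ satisfying
\begin{equation}\label{eq:N}
P(N=r)=\frac{P(|\Z_0|=r)}{rD},\qquad r\ge1.
\end{equation}
\item[(c)] $P(N=0)=0$ if and only if $P(\Z_c=\emptyset)=0$ for almost every $c\in\G$.
\end{enumerate}
\end{theorem}

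\begin{proof}
(a) Choose $\epsilon>0$ with $|(I-A)u|\ge3\epsilon|u|$, and let $R(\theta)$ be the radius of Lemma \ref{lem:Y}. By a union bound, we may add to $E_n$ the requirement that $R(\theta)\le n^{1/5}$ for all $\theta\in\mathcal G_n$. On $E_n$, this radius then equals the radius $R'(\theta)$ defined by using only $|u|\le n^{1/4}$. By \eqref{eq:deriv}, if $|u|>R'(\theta)$ and $\theta+u/n$ is within $n^{-1/3}$ of $\theta_*$, then
\begin{equation}\label{eq:away}
\big|J^{-1}\{S_n(\theta+u/n)-S_n(\theta)\}\big|=|Y_n^\theta(u)-u+o(|u|)|\ge\epsilon|u|.
\end{equation}
So, on $E_n$, all solutions lie within $\rho(\theta)/n$ of any active $\theta$, where
\[
\rho(\theta)=\min\{n^{1/4},\,R'(\theta)+CK(\theta)\}.
\]

Let $\kappa(\theta)$ be the number of observations in $B(\theta,\rho(\theta)/n)$. Both $\rho$ and $\kappa$ are determined by the observations in $B(\theta,n^{-3/4})$. All moments of $\rho$ are bounded. The same holds for $\kappa$: split according to $\lceil\rho\rceil$, and use the Cauchy--Schwarz inequality and Lemma \ref{lem:layer}(a).

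On $E_n$, if a solution exists then some $\theta$ is active, and the three quantities in (a) are at most $C(1+\kappa)^C$, $2\rho$ and $\kappa$. By \eqref{eq:growth} and Lemma \ref{lem:dom}, for variables $H(\theta)$ as in that lemma,
\begin{equation}\label{eq:active}
\sum_{\theta\in\mathcal G_n}E[H(\theta);\theta\text{ active}]\le C\max_\theta\{EH(\theta)^2\}^{1/2}.
\end{equation}
Taking powers of $\rho$ and $1+\kappa$ for $H$ proves (a).

(b) By Lemma \ref{lem:Y}, $Y(u)=Au+o(|u|)$, so each $\Z_c$ is bounded. It is finite because only finitely many hyperplanes meet a bounded set. On $E_n$, when $\mathcal R_n$ is nonempty,
\[
F(n\mathcal R_n)=\sum_{\theta\in\mathcal G_n}\nu_n(\theta)\frac{F(n(\mathcal R_n-\theta))}{|\mathcal R_n|}.
\]
In each term, keep only the solutions within $R/n$ of $\theta$. By \eqref{eq:active}, the terms with $\rho(\theta)>R$ have total expectation tending to zero as $R\to\infty$, uniformly in large $n$. In the other terms, $\hat\theta_n$ is within $R/n$ of $\theta$. Apply Lemma \ref{lem:local} and sum over the grid as in Theorem \ref{thm:count}; then let $R\to\infty$. The limit is
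\[
\int_{\R^d}g(s)\varphi_W((I-A)s)\,ds\ \cdot\ E\int_\G\big|\Z_c\cap[0,1)^d\big|\frac{F(\Z_c)}{|\Z_c|}\,dc .
\]
The first factor is $Eg(\xi)/D$. By \eqref{eq:area}, the second is
\[
\int_{[0,1)^d\cap\G}E\frac{F(\Z_{u-Y(u)})}{|\Z_{u-Y(u)}|}\,du .
\]
The shift $(t,x)\mapsto(t-a(x)\cdot u,x)$ preserves the law of $\Pi$. Hence $Y(u+\cdot)-Y(u)$ has the law of $Y$, and $\Z_{u-Y(u)}-u$ has the law of $\Z_0$. This proves the stated limit. Taking $g=1$ and letting $F$ be the indicator of cardinality $r$ gives \eqref{eq:N}. Part (a) supplies tightness and uniform integrability.

(c) Suppose that $\Z_c\neq\emptyset$ almost surely for almost every $c$. Let $\mathcal E_L=\{u\in\G:|(I-A)u|\le L\}$. Almost surely, $\Z_c\subset\mathcal E_L$ for all $|c|\le(1-o(1))L$ as $L\to\infty$. By \eqref{eq:area},
\[
\int_{\mathcal E_L}\frac{du}{|\Z_{u-Y(u)}|}\ge\int_{|c|\le(1-o(1))L}dc=(D+o(1))\int_{\mathcal E_L}du .
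\]
Fatou's lemma gives $E|\Z_0|^{-1}\ge D$, and so $P(N\ge1)=1$ by \eqref{eq:N}.

Conversely, suppose that $\eta=\int_{|c|\le K_0}P(\Z_c=\emptyset)\,dc>0$ for some $K_0$. Let $M_n$ count the $\theta\in\mathcal G_n$ with $|J^{-1}S_n(\theta)|\le K_0$, and set $M_n=0$ outside $E_n$. We may take $C_0$ so large that these points are active. For any one of them, \eqref{eq:away} gives $M_n\le C\rho(\theta)^d$. Thus $EM_n^2\le C$ by \eqref{eq:active}. If such a point has $\rho(\theta)\le R$ and no solution within $R/n$, then $N_n=0$. Lemma \ref{lem:local}, Fatou's lemma and \eqref{eq:active}, followed by $R\to\infty$, give $\liminf E[M_n;N_n=0]\ge\eta/D$. The Cauchy--Schwarz inequality now yields $P(N=0)>0$.
\end{proof}

\begin{theorem}[Asymptotic normality of the iterates]\label{thm:iter}
In the setting of Theorem \ref{thm:law}, suppose that $A$ has spectral radius less than one. There are arbitrarily small neighbourhoods $U_1$ of $\theta_*$ such that, with probability tending to one, $S_n(\theta,\cdot)$ has exactly one zero $T_n(\theta)$ in $U_1$ for every $\theta\in U_1$. For some $C$,
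\[
\sup_{\theta\in U_1}\ \sup_{r\ge C\log n}\Big|T_n^r(\theta)-\theta_*-\frac1n(I-A)^{-1}J^{-1}S_n(\theta_*)\Big|=o_P(n^{-1/2}).
\]
Thus these iterates have the limit $N(0,\Omega)$ at rate $\sqrt n$, whether or not the iteration stops.

For $\beta>0$, suppose also that each component of $\theta_*$ is the unique maximizer of the expected $\beta$-likelihood on its cell. Then, for small $U_1$ and with probability tending to one, $T_n$ is the update obtained by global maximization within clusters.
\end{theorem}

\begin{proof}
Choose a norm in which $\|A\|<1$, a small $\epsilon>0$, and a small ball $U_1$ about $\theta_*$ in this norm. On $E_n$, Lemma \ref{lem:good} shows that $\theta'\mapsto\theta'+n^{-1}J^{-1}S_n(\theta,\theta')$ is $\epsilon$-Lipschitz on $U_1$. Put $\zeta_n=n^{-1}J^{-1}S_n(\theta_*)=O_P(n^{-1/2})$. Lemmas \ref{lem:Y} and \ref{lem:layer}(a) give, uniformly on $U_1$,
\[
\|n^{-1}J^{-1}S_n(\theta,\theta_*)-\zeta_n-A(\theta-\theta_*)\|\le\epsilon\|\theta-\theta_*\|+O_P(n^{-1}).
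\]
The contraction principle provides $T_n(\theta)$ and the bound
\[
\|T_n(\theta)-\theta_*\|\le\frac{\|A\|+\epsilon}{1-\epsilon}\|\theta-\theta_*\|+O_P(n^{-1/2}).
\]
After $O(\log n)$ steps, all iterates stay within $O_P(n^{-1/2})$ of $\theta_*$. In that range $\epsilon$ can be taken arbitrarily small, so uniformly $T_n(\theta)-\theta_*=\zeta_n+A(\theta-\theta_*)+o_P(n^{-1/2})$. Iterating this relation proves the expansion.

For small $U_1$ and large $n$, the empirical law of each cluster is close, uniformly over ellipsoids, to the law of $X$ on the corresponding cell of $\theta_*$. By Lemma \ref{lem:global}, the global maximizers lie in a fixed neighbourhood on which $S_n(\theta,\cdot)$ is injective. This proves the last assertion.
\end{proof}

It remains to decide whether a solution exists. For $\beta>0$ we consider well-separated normal mixtures in general position.

\begin{assumption}\label{as:sep}
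The density is $f=\sum_{j=1}^k\pi_j^0\phi_p(\cdot,\Delta m_j,\Sigma_j^0)$, with positive weights and distinct $m_j$. Put $Q_j(y)=(y-m_j)^\top(\Sigma_j^0)^{-1}(y-m_j)$. For $j\ne l$, the homogenization of $Q_j-Q_l$ is a nonsingular quadratic form in $p+1$ variables. For distinct $i,j,l$, the homogenizations of $Q_j-Q_l$ and $Q_j-Q_i$ have no common factor.
\end{assumption}

\begin{theorem}[Existence]\label{thm:exist}
\begin{enumerate}
\item[(a)] For $\beta=0$ and for $k$-means, $P(N=0)=0$ under the conditions of Theorem \ref{thm:iter}.
\end{enumerate}
Now let $\beta>0$, let Assumption \ref{as:sep} hold, and let $\Delta$ be sufficiently large. Then $\Psi$ has a zero $\theta_*$ within $e^{-c_0\Delta^2}$ of the true parameter at which all conditions of Theorem \ref{thm:iter} hold for small $U$. At this zero:
\begin{enumerate}
\item[(b)] If $k=2$, then $P(N=0)=0$.
\item[(c)] Let $k\ge3$ and $\tau_j=\log\pi_j^0-\frac12\log\det\Sigma_j^0$. Suppose that for $(j,l)=(1,2),(2,3),(3,1)$ there are points $y_{jl}$ at which $Q_j=Q_l$ is smaller than all other $Q_i$, and that
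\begin{equation}\label{eq:cycle}
\frac{\tau_1-\tau_2}{Q_1(y_{12})}+\frac{\tau_2-\tau_3}{Q_2(y_{23})}+\frac{\tau_3-\tau_1}{Q_3(y_{31})}\ne0 .
\end{equation}
Then $P(N=0)>0$. If the eigenvalue constraints are slack at the true parameter, then with probability tending to $P(N=0)$ every start in $U_1$ leads the algorithm into a cycle of length at least two.
\end{enumerate}
\end{theorem}

\begin{proof}
In case (a), $\sum_i\max_jq_j(X_i,\theta)$ strictly increases under $T_n$ unless $\theta$ is fixed. Since $T_n$ maps $U_1$ into a finite subset of $U_1$, it has a fixed point.

\emph{The population solution.} Write $\varepsilon_\Delta$ for any term of order $e^{-c_0\Delta^2}$, and $\theta^0$ for the true parameter. Let $\Psi^0$ be defined like $\Psi$, but with the true component labels. On a fixed ball about $\theta^0$, normal tail bounds give $\Psi=\Psi^0+\varepsilon_\Delta$ and $J=-\partial\Psi^0+\varepsilon_\Delta$. As a function of $\theta-\theta^0$, $\Psi^0$ does not depend on $\Delta$, and it vanishes at $\theta^0$. Its derivative there is invertible, since block $j$ is $-\pi_j^0\int s_js_j^\top\phi_p^{1+\beta}$, with $s_j$ the normal score. Brouwer's theorem gives a zero $\theta_*=\theta^0+\varepsilon_\Delta$ of $\Psi$.

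The coefficients of $-2\Delta^{-2}q_j(\Delta y,\theta_*)$ converge to those of $Q_j$. Nonsingularity and the absence of common factors are open conditions, and the latter gives Assumption \ref{as:reg}(ii). If $q(y)=\tilde y^\top M\tilde y$ with $\tilde y=(y,1)$ and $M$ symmetric, then $M\tilde y=(\nabla q/2,\ q-y\cdot\nabla q/2)$. Hence $|q|+|\nabla q|$ is at least the smallest singular value of $M$. This gives Assumption \ref{as:reg}(iii), and also $|\nabla_xq_{jl}|\ge c_0\Delta$ on $\Gamma_{jl}$.

Let $r_j(x)$ be the Mahalanobis distance from component $j$ of $\theta_*$. On $\Gamma$ we have $r_j^2\ge c_0(\Delta^2+|x|^2)$ for all $j$. A quadric has area $O(R^{p-1})$ in a ball of radius $R$, so
\begin{equation}\label{eq:weak}
\int|a||v|\,d\Lambda=\varepsilon_\Delta<\tfrac12 .
\end{equation}
In particular $\|A\|<1/2$. The law of $X$ on each cell, after centring, tends in total variation to a normal law. At a normal law the $\beta$-likelihood has a unique maximizer \cite{basu}. Lemma \ref{lem:global} and the local uniqueness of the root then give the last condition of Theorem \ref{thm:iter}.

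\emph{The interaction of two boundary points.} For $x\in\Gamma$, block $j$ of $\psi_j$ is $-\int s_j\phi_p^{1+\beta}+\varepsilon_\Delta$. By affine equivariance and rotational symmetry, $J^{-1}$ maps it, up to $\varepsilon_\Delta$, to the direction $\delta\mu_j=0$, $\delta\Sigma_j=\gamma\Sigma_j/\pi_j$. The score for scaling $\Sigma_j$ is $s=(r_j^2-p)/2$. Under the density proportional to $\phi_p^{1+\beta}$ we have $r_j^2\sim\chi^2_p/(1+\beta)$, and so
\[
\gamma=-\frac{Es}{Es^2}=\frac{2\beta(1+\beta)}{2+p\beta^2}>0 .
\]
Put $b_j(x)=\{1+\frac\gamma2(r_j^2(x)-p)\}/\pi_j$, and let $e_1,\dots,e_k$ be the unit vectors of $\R^k$. Adding the effect on the weights, we get for $x\in\Gamma_{jl}$ and $x'\in\Gamma_{j'l'}$
\begin{equation}\label{eq:kernel}
a(x)\cdot v(x')=\{b_j(x)e_j-b_l(x)e_l\}\cdot(e_{j'}-e_{l'})+\varepsilon_\Delta|a(x)|,
\end{equation}
uniformly. Also $|a(x)|\le C\{b_j(x)+b_l(x)\}$.

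\emph{Proof of (b).} For $k=2$, \eqref{eq:kernel} is always positive. Fix $c$. By \eqref{eq:weak} and the strong law, there is almost surely an $R$ such that the finitely many points $(t_i,x_i)$ of $\Pi$ with $|t_i|\le R|a(x_i)|$ satisfy $|c|+\sum|v(x_i)|\le R$. For a set $\mathcal I$ of their indices, put
\[
u_{\mathcal I}=c+\sum_iv(x_i)\big[\one\{i\in\mathcal I\}-\one\{t_i<0\}\big].
\]
The map $\mathcal I\mapsto\{i:a(x_i)\cdot u_{\mathcal I}>t_i\}$ preserves inclusion, so iteration from the empty set reaches a fixed $\mathcal I$. As $|u_{\mathcal I}|\le R$, no other point of $\Pi$ contributes to $Y(u_{\mathcal I})$. Thus $u_{\mathcal I}\in\Z_c$, and Theorem \ref{thm:law}(c) applies.

\emph{Proof of (c).} Read indices modulo $3$. Choose $x_j$ on the boundary between clusters $j$ and $j+1$, with $x_j/\Delta\to y_{j,j+1}$. We orient $a$ and $v$ by the pair $(j,j+1)$; reversing a pair leaves $va^\top$ unchanged. Put
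\[
\kappa_j=\frac{b_{j+1}(x_j)}{b_j(x_j)},\qquad\alpha=1-\kappa_1\kappa_2\kappa_3,\qquad w_j=1+\kappa_{j+1}+\kappa_{j+1}\kappa_{j+2}.
\]
The $\kappa_j$ are positive and bounded. At $x_j$ we have $r_{j+1}^2-r_j^2=2(\tau_{j+1}-\tau_j)+\varepsilon_\Delta$ and $r_j^2\sim\Delta^2Q_j(y_{j,j+1})$. The weights cancel in $\kappa_1\kappa_2\kappa_3$, so $\Delta^2\alpha/2$ converges to the nonzero sum in \eqref{eq:cycle}.

Let $\lambda_j=2w_j/b_j(x_j)$ and $\tilde A=\sum_{j=1}^3\lambda_jv(x_j)a(x_j)^\top$. The nonzero eigenvalues of $\tilde A$ are those of the $3\times3$ matrix $(\lambda_ja(x_j)\cdot v(x_l))$. By \eqref{eq:kernel}, this matrix is $2M+\varepsilon_\Delta$, where
\[
M_{jj}=(1+\kappa_j)w_j,\qquad M_{j,j+1}=-\kappa_jw_j,\qquad M_{j,j-1}=-w_j .
\]
The rows of $M$ sum to zero. Put $w=w_1+w_2+w_3$. Since $\kappa_jw_j=w_{j-1}-\alpha$, the trace of $M$ is $T=2w-3\alpha$, and its principal $2\times2$ minors sum to $w^2-3\alpha w+3\alpha^2$. The eigenvalues of $2M$ are therefore $0$ and $T\pm\mathrm i\sqrt3\,\alpha$. Moreover $T>3$, because each $M_{jj}>1$.

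The roots of a monic cubic are locally H\"older continuous in its coefficients. The perturbation $\varepsilon_\Delta$ thus moves these eigenvalues by $o(\Delta^{-2})$, and the two complex ones remain non-real. Hence $\tilde A$ has no eigenvalue in $[1,\infty)$, and $\det(I-\tilde A)\ge4-o(1)$. Lemma \ref{lem:gap} and Theorem \ref{thm:law}(c) give $P(N=0)>0$. When $N_n=0$, the map $T_n$ has finite range in $U_1$ and no fixed point, which proves the last assertion.
\end{proof}

\section{Examples}\label{sec:ex}

\subsection{Univariate Case}

Let $X$ be uniform on $[0,1]$. The population $k$-means step maps the $k-1$ cut points by $t_j\mapsto(t_{j-1}+2t_j+t_{j+1})/4$, with $t_0=0$ and $t_k=1$. Its only fixed point is the equally spaced one, where $\det(I-A)=k/4^{k-1}$. By Corollary \ref{cor:kmeans}, the expected number of stable partitions of the sample tends to
\[
4^{k-1}/k .
\]

The whole law of $N$ is explicit when $\Gamma$ is a single point. Put $\alpha=\Lambda(\Gamma)\,a\cdot v$, so that $D=|1-\alpha|$, and suppose $0<\alpha\ne1$. The points of $\Z_0$ correspond to the zeros of a two-sided random walk with steps $\mathrm{Poisson}(\alpha)-1$. The expected number of zeros at nonnegative times is
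\[
\sum_{r\ge0}e^{-\alpha r}\frac{(\alpha r)^r}{r!}=\frac1{1-\varrho},\qquad\text{where }\varrho e^{-\varrho}=\alpha e^{-\alpha},\quad0<\varrho<1,
\]
by Lagrange inversion. The return probability on each side is therefore $\varrho$, and \eqref{eq:N} becomes
\[
P(N=r)=\frac{(1-\varrho)^2\varrho^{r-1}}{|1-\alpha|},\qquad r\ge1 .
\]
For $\alpha<1$ we have $\varrho=\alpha$, and $N$ is geometric. For $2$-means on the standard normal law, $\alpha=2/\pi$. The solution near the symmetric split is then unique with limiting probability $1-2/\pi\approx0.36$.

\subsection{Multivariate Case}

Consider $2$-means on $N(0,I_p)$ with $p\ge2$. Let $\M$ consist of the points $\mu_1=-\mu_2=\sqrt{2/\pi}\,e$ with $|e|=1$. In the coordinates $(\mu_1\pm\mu_2)/\sqrt2$ this is a sphere of radius $2/\sqrt\pi$. Here $J=I/2$, and $\Lambda$ is one quarter of the standard normal law on $e^\perp$.

In these coordinates, with one axis along $e$, both $A$ and $W$ are diagonal. On the tangent space of $\M$ they equal $I$ and $2I$. The only other nonzero eigenvalue of $A$ is $2/\pi$. For a thin neighbourhood $U$ of $\M$, Theorem \ref{thm:count} gives
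\[
EN_n\sim\frac{\pi}{\pi-2}\,\omega_{p-1}\Big(\frac{\sqrt n}{\pi}\Big)^{p-1},
\]
where $\omega_{p-1}$ is the area of the unit sphere in $\R^p$. Each partition is counted with both labellings.

For an instance of Theorem \ref{thm:exist}(c) in any dimension $p\ge1$, take three equal weights and a unit vector $e$, and put
\[
(m_1,m_2,m_3)=(0,3e,7e),\qquad(\Sigma_1^0,\Sigma_2^0,\Sigma_3^0)=(4I,I,9I).
\]
The three quadrics are spheres, meeting the axis in $\{2,6\}$, $\{1,4\}$ and $\{-14,14/5\}$, so Assumption \ref{as:sep} holds. With $y_{12}=2e$, $y_{23}=4e$ and $y_{31}=-14e$, the sum in \eqref{eq:cycle} is $\frac{48}{49}\,p\log\frac32\ne0$. These hypotheses persist under small changes of the weights, means and dispersions.

\section{Concluding Remarks}\label{sec:con}

The Jacobian $A$ enters both the asymptotic covariance of the computed estimator and the expected number of solutions. For $\beta>0$ a solution can fail to exist however large the sample is. We have not quantified the probability of this event, and we expect it to be very small for well-separated components. The failure does not affect first-order inference near an attracting fixed point, since by Theorem \ref{thm:iter} one may stop after $C\log n$ steps.

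The results concern fixed $p$ and $k$ and slack eigenvalue constraints. Apart from Corollary \ref{cor:kmeans}, they count solutions in a compact parameter set. They make no claim about the limit law of the exact maximizer considered in \cite{cbg2}, which for $\beta>0$ is a different estimator.

\appendix
\section{Required Lemmas}

Assumption \ref{as:reg} is in force in Lemmas \ref{lem:layer}--\ref{lem:gap}. For $x\in B(\theta,r)$, write $q(x,\theta)=q_{jl}(x,\theta)$, where $j<l$ are the two leading labels.

\begin{lemma}\label{lem:layer}
\begin{enumerate}
\item[(a)] For each $s\ge0$, all small $r$, and $\dist(\theta,\M)\le r^{1/4}$,
\[
E[(1+|X|)^s;X\in B(\theta,r)]\le C_sr .
\]
\end{enumerate}
Let $r_n\to0$ and $\theta_n\to\theta_*\in\M$, with $\dist(\theta_n,\M)\le r_n^{1/4}$.
\begin{enumerate}
\item[(b)] The measures $r_n^{-1}P\{X\in B(\theta_n,r_n),\ (-q(X,\theta_n)/r_n,X)\in\cdot\}$ converge weakly to $dt\,\Lambda(dx)$ restricted to $|t|\le L_0(1+|x|^2)$.
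\item[(c)] If $|u_n|\le1$ and $u_n\to u$, then
\begin{align*}
r_n^{-1}E\{S_1(\theta_n+r_nu_n,\theta_n)-S_1(\theta_n)\}&\to JAu,\\
r_n^{-1}\{\Psi(\theta_n+r_nu_n)-\Psi(\theta_n)\}&\to-J(I-A)u .
\end{align*}
\end{enumerate}
In particular, $\Lambda$ has finite moments of all orders.
\end{lemma}

\begin{proof}
(a) The region $|x|>r^{-1/10}$ contributes $o(r)$. On the rest of $B(\theta,r)$, Assumption \ref{as:reg}(iii) shows that some partial derivative of the relevant $q_{jl}$ is at least $c_0$ in modulus. For a univariate polynomial $g$ of degree at most two, the set $\{|g|\le b,\ |g'|\ge c_0\}$ has length at most $4b/c_0$. By Fubini's theorem, this part of $B(\theta,r)$ has volume at most $CrR^{p+1}$ within $|x|\le R$, for $R\ge1$. Sum over unit shells using the tail bound on $f$.

(b) Near a point of $\Gamma_{jl}$, use $q_{jl}(\cdot,\theta_n)$ as one coordinate. These functions converge locally in $C^1$, so dominated convergence gives the stated limit there. A point with a unique leading label has a neighbourhood that eventually misses $B(\theta_n,r_n)$. The same change of variables on each whole quadric shows that, within a compact set, small neighbourhoods of the triple ties have arbitrarily small limiting mass, by Assumption \ref{as:reg}(ii). Part (a) gives tightness.

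(c) The first integrand vanishes outside $B(\theta_n,r_n)$. In the variables $(t,x)$ it converges continuously, almost everywhere, to $Jv(x)[\one\{a(x)\cdot u>t\}-\one\{0>t\}]$. The integral of this in $t$ is $Jv(x)\,a(x)\cdot u$, and (a) gives uniform integrability. Moving the second argument of $S_1$ as well adds $-Ju$.
\end{proof}

\begin{lemma}\label{lem:good}
All moments of $K(\theta)$ are bounded, uniformly in large $n$ and $\theta\in\mathcal G_n$. For a compact neighbourhood $U$ of $\M$, there are events $E_n$, with negligible complements, on which the following hold. First, $K(\theta)\le n^{1/5}$ on $\mathcal G_n$. Second, for all $\theta,\theta'\in U$, the quantities
\[
n^{-1}S_n(\theta,\theta'),\qquad n^{-1}\partial_{\theta'}S_n(\theta,\theta'),\qquad n^{-1}\#\{i:z(X_i,\theta)\ne z(X_i,\theta')\}
\]
are within $n^{-2/5}$ of their expectations. In particular, on $E_n$,
\begin{equation}\label{eq:deriv}
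n^{-1}\partial_{\theta'}S_n(\theta,\theta')\to-J(\theta_*)\quad\text{as }n\to\infty\text{ and }\theta,\theta'\to\theta_*\in\M .
\end{equation}
\end{lemma}

\begin{proof}
The moment bound follows from Lemma \ref{lem:layer}(a) and Rosenthal's inequality. A union bound over $\mathcal G_n$ gives the first property. Outside a negligible event, $\max|X_i|\le\log^2n$. On that ball, the $\psi_j$ and their first two parameter derivatives are $O(\log^4n)$, and truncation changes expectations by less than any power of $n^{-1}$. The cells form a Vapnik--Chervonenkis class. The exponential inequality for such classes, applied on a grid of mesh $n^{-1}$ in the smooth argument, gives the second property. Ties have probability zero, so the expectations are continuous, and \eqref{eq:deriv} follows.
\end{proof}

\begin{lemma}\label{lem:local}
The matrix $V$ is invertible on $\M$. Suppose that $\theta_n\in\mathcal G_n$, $\theta_n\to\theta_*\in\M$ and $\sqrt nJ^{-1}\Psi(\theta_n)\to b$, where $J=J(\theta_*)$. Put $c_n=J^{-1}S_n(\theta_n)$, and let a superscript $R$ denote intersection with $\{|u|\le R\}$. For $R,K_0\ge1$, the measures
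\[
n^{d/2}P\big\{E_n,\ |c_n|\le K_0,\ (n(\mathcal R_n-\theta_n))^R\in\cdot\big\}
\]
converge weakly to $\varphi_W(b)\int_{|c|\le K_0}P\{\Z_c^R\in\cdot\}\,dc$.
\end{lemma}

\begin{proof}
Let $\chi_\theta$ be the characteristic function of $S_1(\theta)$, and suppose $|\chi_\theta(\xi)|=1$ for some $\theta\in\M$. Each analytic function $\xi\cdot\psi_j(\cdot,\theta)$ then takes countably many values on a set of positive measure, so it is constant. A linear combination of normal scores multiplied by $\phi_p^\beta$ is constant only if its coefficients vanish, and likewise for $x-\mu_j$. So the continuous coordinates of $\xi$ vanish. Comparing clusters shows that its weight coordinates lie in $2\pi\mathbb Z$. In particular $V$ is invertible. By continuity and a Taylor expansion, on any compact subset of the dual group of $\G$, with weight coordinates in $[-\pi,\pi]$,
\[
|\chi_\theta(\xi)|\le1-c_0|\xi|^2\quad\text{for all $\theta$ near $\M$}.
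\]

Let $\Pi_n$ consist of the points $(-nq(X_i,\theta_n),X_i)$ with $X_i\in B(\theta_n,R/n)$. Let $\Pi'$ be the restriction of $\Pi$ to $|t|\le L_0R(1+|x|^2)$. For bounded continuous $h\ge0$, independence gives
\[
E\,e^{\mathrm i\xi\cdot S_n(\theta_n)-\Pi_n(h)}=\tilde\chi_n(\xi)^n,\qquad\tilde\chi_n=\chi_{\theta_n}+O(n^{-1}).
\]
Thus $|\tilde\chi_n(\xi)|^n\le Ce^{-c_0n|\xi|^2}$ on compact sets. By Lemma \ref{lem:layer}(b),
\[
\tilde\chi_n(\xi/\sqrt n)^n\to e^{\mathrm i\xi\cdot Jb-\xi^\top V\xi/2}\,Ee^{-\Pi'(h)} .
\]
For continuous integrable $g$ on $\G$ with compactly supported Fourier transform, inversion now yields
\[
n^{d/2}E\big[g(S_n(\theta_n))e^{-\Pi_n(h)}\big]\to\varphi_V(Jb)\,Ee^{-\Pi'(h)}\int_\G g .
\]
Apply this to one strictly positive such function multiplied by arbitrary characters. L\'evy's continuity theorem extends the limit to all continuous $g$ of compact support. Since $|\det J|\varphi_V(Jb)=\varphi_W(b)$, the law of $(c_n,\Pi_n)$, multiplied by $n^{d/2}$ and restricted to $|c_n|\le K_0$, converges weakly to $\varphi_W(b)\,dc\otimes\operatorname{Law}(\Pi')$ on that set. Removing $E_n^c$ does not change the limit.

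By the Skorokhod representation, it remains to consider samples in $E_n$ with $(c_n,\Pi_n)\to(c,\Pi')$. For $|u|\le R$ and large $n$, only the finitely many observations in $\Pi_n$ can change label, each between its two leading labels. Fix a choice $\sigma$ of these labels. By \eqref{eq:deriv}, $J^{-1}$ times the estimating function with these labels, evaluated at $\theta_n+u/n$, converges in $C^1$ to $u_\sigma-u$. Here $u_\sigma$ is $c$ plus the corresponding signed sum of vectors $v(x)$.

For almost every $c$, no $u_\sigma$ lies on one of the hyperplanes or on the sphere $|u|=R$. The function then eventually has exactly one zero in the ball if $|u_\sigma|<R$, and none otherwise. This zero tends to $u_\sigma$. It eventually induces the labels $\sigma$ exactly when $u_\sigma$ lies on the sides of the hyperplanes prescribed by $\sigma$. Hence $(n(\mathcal R_n-\theta_n))^R\to\Z_c^R$.
\end{proof}

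\begin{lemma}\label{lem:dom}
Let $\theta\in\mathcal G_n$, and let $H\ge0$ be determined by the observations in $B(\theta,n^{-3/4})$. For large $n$,
\[
E[H;\theta\text{ active}]\le Cn^{-d/2}(1+\sqrt n|\Psi(\theta)|)^{-d-1}(EH^2)^{1/2}.
\]
\end{lemma}

\begin{proof}
Condition on the indices and values of these observations. This fixes $H$, $K=K(\theta)$ and their contribution $y$ to $S_n(\theta)$. The event that they number more than $n/2$ has exponentially small probability, and is handled by the Cauchy--Schwarz inequality.

The other summands are conditionally independent and identically distributed. By Lemma \ref{lem:layer}(a), their mean is $\Psi(\theta)+O(n^{-3/4})$, their moments are bounded, and their covariance is uniformly nonsingular. So their characteristic function $\chi$ satisfies $|\chi(\xi)|\le1-c_0|\xi|^2$ on a fixed ball $|\xi|\le\delta$. Split their sum $S'$ into two halves. By Esseen's concentration inequality \cite{esseen}, either half falls in any given unit ball with probability at most
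\[
C\int_{|\xi|\le\delta}|\chi(\xi)|^{n/5}d\xi\le Cn^{-d/2}.
\]

If $\theta$ is active, then one half deviates from its mean by at least $G/2$, where $G=(|y+ES'|-C_0K)_+$. Given that half, the other must lie in a ball of radius $C_0K$. By a moment inequality, the conditional probability that $\theta$ is active is at most
\[
CK^dn^{-d/2}(1+G/\sqrt n)^{-d-1}.
\]
Put $G'=|y|+C_0K+Cn^{1/4}$. Then $G+G'\ge n|\Psi(\theta)|/2$, so
\[
1+\sqrt n|\Psi(\theta)|\le2(1+G/\sqrt n)(1+G'/\sqrt n).
\]
All moments of $K$ and $G'/\sqrt n$ are bounded, and the Cauchy--Schwarz inequality finishes the proof.
\end{proof}

\begin{lemma}\label{lem:Y}
Let $\M=\{\theta_*\}$ and $Y_n^\theta(u)=J^{-1}\{S_n(\theta+u/n,\theta)-S_n(\theta)\}$. For each $\epsilon>0$ there is $\delta>0$ such that
\[
R(\theta)=1\vee\sup\{|u|:\ |u|\le\delta n,\ |Y_n^\theta(u)-Au|>\epsilon|u|\}
\]
has all moments bounded, uniformly in large $n$ and $|\theta-\theta_*|\le n^{-1/3}$. Also, almost surely $Y(u)=Au+o(|u|)$ as $|u|\to\infty$.
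\end{lemma}

\begin{proof}
Fix a small $\eta>0$. For $1\le r\le\delta n$, cover the shell $r\le|u|\le2r$ by at most $C_\eta$ balls of radius $\eta r$ with centres $u_0$ in the shell. For small $\delta$ and large $n$, Lemma \ref{lem:layer}(c) gives $|EY_n^\theta(u_0)-Au_0|\le\eta r$. The oscillation of $Y_n^\theta$ on such a ball is at most
\[
C\sum_i(1+|X_i|^2)\one\{X_i\in B(\theta+u_0/n,\eta r/n)\}.
\]
Lemma \ref{lem:layer}(a) applies, since $n^{-1/3}+2r/n\le(\eta r/n)^{1/4}$, and bounds the mean of this sum by $C\eta r$.

By Rosenthal's inequality, both this sum and $Y_n^\theta(u_0)$ have central moments of order $2s$ at most $C_sr^s$. Each therefore deviates from its mean by more than $\eta r$ with probability $O(r^{-s})$. Choose $\eta$ small relative to $\epsilon$ and sum over dyadic shells. This gives $P(R(\theta)>r)=O(r^{-s})$ for every $s$. The same bounds hold for the Poisson sums, and the Borel--Cantelli lemma gives the last claim.
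\end{proof}

\begin{lemma}\label{lem:gap}
Suppose $\int|a||v|\,d\Lambda<1/2$. Suppose also that there are finitely many $x_j\in\Gamma$ in the support of $\Lambda$, and $\lambda_j>0$, such that $\tilde A=\sum\lambda_jv(x_j)a(x_j)^\top$ has no eigenvalue in $[1,\infty)$ and $\det(I-\tilde A)>1$. Then $P(\Z_c=\emptyset)>0$ for all $c$ in a nonempty open subset of $\G$.
\end{lemma}

\begin{proof}
Write $v_j=v(x_j)$, $\hat a_j=a(x_j)/|a(x_j)|$ and $\hat\lambda_j=\lambda_j|a(x_j)|$. Choose $\epsilon\in(0,1/2)$ with $|(I-s\tilde A)u|\ge2\epsilon|u|$ for all $s\in[0,1]$.

\emph{Step 1: a bounded map whose only fixed point is zero.} Put
\[
h(t)=\operatorname{sgn}(t)\min\{|t|,|t|^{1-\delta},r_1^{1-\delta}\},\qquad H(u)=\sum_j\hat\lambda_jv_j\,h(\hat a_j\cdot u).
\]
For $|u|\le1$ we have $H(u)=\tilde Au$. If $1\le r\le r_1$ and $0\le t\le r$, then
\[
0\le h(t)-r^{-\delta}t\le t^{1-\delta}-r^{-\delta}t\le\delta r .
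\]
Hence $|H(u)-|u|^{-\delta}\tilde Au|\le C\delta|u|$ for $1\le|u|\le r_1$. For $|u|\ge r_1$ we have $|H(u)|\le Cr_1^{-\delta}|u|$. Taking $\delta$ small and then $r_1$ large gives $|u-H(u)|\ge\epsilon|u|$ for all $u$.

\emph{Step 2: a finite configuration without a solution.} For large $L$, put
\[
H_L(u)=\sum_jv_j\big\lfloor\hat\lambda_jL\,h(\hat a_j\cdot u/L)+\tfrac12\big\rfloor .
\]
Away from its jump hyperplanes, this is the field $Y$ of a finite configuration of points $(t,x_j)$, all with $t\ne0$. Call $u$ a weak solution if $u=c+H_L(u)$ when each indicator may take either value on its own hyperplane. We have $|H_L(u)-LH(u/L)|\le C$. By Step 1, any weak solution for $|c|\le\epsilon L/2$ satisfies $|u|\le L$, and therefore $|(I-\tilde A)u|\le\epsilon L/2+C$.

The map $u\mapsto u-H_L(u)$ is a piecewise translation of $\G$, and the hyperplanes are null. So the set of $c\in\G$ with $|c|\le\epsilon L/2$ that admit a weak solution has measure at most that of the last ellipsoid. The ratio of this measure to the measure of the ball tends to $1/\det(I-\tilde A)<1$. Hence, for some $L$, some $c$ has no weak solution. This means that each of finitely many label choices strictly violates an inequality. The property therefore persists under small changes of $c$ in $\G$ and of the points in $\R\times\Gamma$.

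\emph{Step 3: the remaining Poisson points.} Choose $R$ larger than $|c|+\sum|v|$ and than every $|t|/|a|$, over all these perturbed configurations. With positive probability, the restriction of $\Pi$ to $\{|t|\le R|a(x)|\}$ is such a configuration. Independently,
\[
\Xi(s)=\sum_{(t,x)\in\Pi}|v(x)|\,\one\{R<|t|/|a(x)|\le R+s\}
\]
is an increasing compound Poisson process with $E\,\Xi(1)=2\int|a||v|\,d\Lambda<1$. By the ballot theorem \cite{takacs}, $\Xi(s)\le s$ for all $s$ with probability $1-E\,\Xi(1)>0$. On both events, there is no solution with $|u|\le R$ by Step 2. For $|u|>R$ we have $|c+Y(u)|<R+\Xi(|u|-R)\le|u|$. Thus $\Z_c=\emptyset$.
\end{proof}

\begin{lemma}\label{lem:global}
Let $\beta>0$, and let $P_0$ be a law with a density for which $\int\ell_\beta\,dP_0$ has a unique maximizer $(\mu,\Sigma)$. If $P_r\to P_0$ uniformly over ellipsoids, then $\int\ell_\beta\,dP_r$ has maximizers for large $r$, and they converge to that of $P_0$.
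\end{lemma}

\begin{proof}
The criterion is a positive multiple of
\[
(\det\Sigma)^{-\beta/2}\Big\{\int e^{-\beta(x-\mu)^\top\Sigma^{-1}(x-\mu)/2}\,dP_r-\beta(1+\beta)^{-1-p/2}\Big\}.
\]
The integral converges uniformly in $(\mu,\Sigma)$, since the level sets of the integrand are ellipsoids. The maximum for $P_0$ is positive, as large $\Sigma$ shows. Consider the parameters at which the criterion for $P_r$ exceeds half of this maximum. Thin slabs have uniformly small $P_0$-mass, so the smallest eigenvalue of $\Sigma$ is bounded below. The first factor then bounds $\Sigma$ above, and positivity of the second bounds $\mu$. These parameters thus lie in a fixed compact set, on which the criteria converge uniformly.
\end{proof}

\end{document}
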